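\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\Ind}[1]{\mathbf 1\{#1\}}

\begin{document}

\title{One-Shot Two-User Multiple-Access Coding:\\
The Optimal Constant and the Slack of the Linear-Programming Converse}
\author{Claude}
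\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elkayam and Feder bracket the one-shot error probability of the two-user
multiple-access channel with correlated sources between two different error
spectra. Their prior optimization is bilinear, and they leave open how much is
lost by relaxing it to a linear program. For finite alphabets and matched
decoding, we sharpen the bracket and quantify the loss. First, one spectrum
determines the optimal success probability within the factor $(1-1/e)^2$, and
this factor is best possible. Second, the $r$th Sherali--Adams lift in the
encoder priors misses the bilinear optimum by at most
$\sqrt{\chi\log N/(2(r+1))}$. Here $N$ is the size of the smaller input alphabet
and $\chi-1$ is the chi-square information between the sources. For independent
sources this is the exact worst-case order when $N$ is large and
$r\le N^{1/10}$. For correlated sources, a number of levels proportional to
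$\chi$ can be necessary. Third, on a memoryless channel with independent uniform
messages, level $r$ overestimates the sum capacity by $O(1/r)$. This order is
exact if some optimal product input has full support and is not optimal among
joint inputs.
\end{abstract}

\section{Introduction}\label{sec:intro}

Elkayam and Feder~\cite{ef2}, building on~\cite{ef1}, derive one-shot bounds for
four coding problems from the \emph{pairwise error probability} (PEP). For lossy
and for joint source--channel coding, one spectrum serves both coding
directions, and under matched decoding the best prior is found by a linear
program (LP). Their theorem for the two-user multiple-access channel (MAC) has
neither property. Its direct bound uses a \emph{sum-spectrum}, its converse uses
a \emph{max-spectrum}, and the two encoder priors enter through their product.
They propose McCormick and Sherali--Adams relaxations of that product. They
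leave open the size of the resulting slack, and which structure would restore
convexity.

This paper strengthens the MAC theorem in both respects. Alphabets are finite
and decoding is matched throughout.
\begin{itemize}
\item \textbf{One spectrum, with the optimal constant}
(Section~\ref{sec:spec}): one reverse channel, required to meet three
constraints at once, defines a bound $B(0)$ on the optimal success probability
$P_c^\star$ such that
\[
(1-1/e)^2\,B(0)\le P_c^\star\le B(0)
\]
for all sources and channels. The constant cannot be increased. The
max-spectrum converse admits no such constant.
\item \textbf{The relaxation slack} (Section~\ref{sec:lp}): the level-$r$ LP
exceeds $B(0)$ by at most $\sqrt{\chi\log N/(2(r+1))}$, where $N$ is the smaller
input alphabet size and $\chi\ge1$ measures the dependence of the sources. For
independent sources, $\chi=1$, and the order is attained for large $N$ and
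$r\le N^{1/10}$. For correlated sources, a constant slack can survive a number
of levels proportional to $\chi$.
\item \textbf{Memoryless channels} (Section~\ref{sec:dmc}): with independent
uniform messages, level $r$ overestimates the sum capacity by $O(1/r)$. The
excess is $\Theta(1/r)$ when an optimal product input has full support and
cooperation would raise the sum capacity.
\end{itemize}
The first result reduces to a mutual covering lemma, which we prove by a method
used to count independent sets in bipartite graphs. The second uses correlation
rounding. Earlier work on both is discussed where they are used. We do not
revisit the single-terminal results of~\cite{ef2}.

\section{Recap of the Multiple-Access Bounds}\label{sec:recap}

The sources have law $P$ on $\cV_1\times\cV_2$, with positive marginals
$P_1,P_2$, and the channel is $W(y\mid x_1,x_2)$. Encoder $i$ maps $\cV_i$ to
$\cX_i$, and the decoder must recover both source symbols. The largest success
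probability is $P_c^\star$. Logarithms are natural.

Write $a_i=(v_i,x_i)\in\cA_i\triangleq\cV_i\times\cX_i$ and $a=(a_1,a_2)$.
A \emph{prior} is a function $q_i(a_i)=Q_{X_i|V_i}(x_i\mid v_i)$, and the matched
metric is
\[
w(a,y)\triangleq P(v_1,v_2)\,W(y\mid x_1,x_2).
\]
The random code draws all $X_i(v)\sim q_i(v,\cdot)$ independently. We identify
it with the sets $\cC_i=\{(v,X_i(v)):v\in\cV_i\}\subseteq\cA_i$.

Given $(a,y)$ and a dither $U$ uniform on $[0,1]$, put
$b(a')=\Ind{w(a',y)>w(a,y)}+U\Ind{w(a',y)=w(a,y)}$. The three scaled PEPs
of~\cite[Sec.~VI]{ef2} are
\[
E_1=\sum_{a_1'}q_1(a_1')b(a_1',a_2),\quad
E_2=\sum_{a_2'}q_2(a_2')b(a_1,a_2'),\quad
E_{12}=\sum_{a'}q_1(a_1')q_2(a_2')b(a').
\]
Uniformity of the PEP~\cite[Lem.~2]{ef1} says that, for $0<\kappa\le1$ and all
values of the free arguments,
\begin{equation}\label{eq:unif}
\sum_{a_1}q_1\,\PP_U\{E_1<\kappa\}=\sum_{a_2}q_2\,\PP_U\{E_2<\kappa\}
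=\sum_{a}q_1q_2\,\PP_U\{E_{12}<\kappa\}=\kappa .
\end{equation}
With $(a,y)$ drawn from the law $q_1q_2w$, the two spectra are
\[
F_m(z)=\max_{i\in\{1,2,12\}}\PP\{E_i\ge e^{-z}\},\qquad
F_s(z)=\PP\{E_1+E_2+E_{12}\ge e^{-z}\}.
\]

\begin{proposition}[Two-spectrum sandwich~{\cite[Sec.~VI]{ef2}}]\label{prop:ef}
\[
\inf_{q_1,q_2}F_m(0)\ \le\ 1-P_c^\star\ \le\
\inf_{q_1,q_2}\E\min\{1,E_1+E_2+E_{12}\}.
\]
\end{proposition}

We also use the following generalization of H\"older's inequality.

\begin{proposition}[Finner~\cite{finner}]\label{prop:finner}
Let $(\xi_\alpha)$ be finitely many independent random variables. Let
$f_\beta\ge0$ depend only on those with $\alpha\in J_\beta$, and let
$\lambda_\beta\ge0$ satisfy $\sum_{\beta:\alpha\in J_\beta}\lambda_\beta\le1$ for
every $\alpha$. Then
$\E\prod_\beta f_\beta^{\lambda_\beta}\le\prod_\beta(\E f_\beta)^{\lambda_\beta}$.
\end{proposition}

\section{Extension: A Single Spectrum for Two Users}\label{sec:spec}

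The max-spectrum tests its three events separately, whereas a decoder has to
avoid all of them on the same output. We therefore impose the three constraints
on one reverse channel.

\subsection{The three-constraint reverse channel}

\begin{definition}[Success spectrum]\label{def:phi}
For $z\ge0$ put $\kappa=e^{-z}$. Let $\Phi(q_1,q_2;z)$ be the maximum of
$\sum_{a,y}w(a,y)t(a,y)$ over all $t$ such that, for all values of the free
arguments,
\begin{subequations}\label{eq:P}
\begin{gather}
0\le t(a,y)\le q_1(a_1)q_2(a_2),\label{eq:cap}\\
\sum_a t(a,y)\le\kappa,\qquad
\sum_{a_1}t(a,y)\le\kappa\,q_2(a_2),\qquad
\sum_{a_2}t(a,y)\le\kappa\,q_1(a_1).\label{eq:budgets}
\end{gather}
\end{subequations}
The prior-optimized value is $B(z)\triangleq\max_{q_1,q_2}\Phi(q_1,q_2;z)$.
\end{definition}

\subsection{Converse}

\begin{proposition}[Converse and interlacing]\label{prop:conv}
We have $P_c^\star\le B(0)$. For all priors and all $z\ge0$,
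\[
F_m(z)\le1-\Phi(q_1,q_2;z)\le F_s(z).
\]
\end{proposition}

\begin{IEEEproof}
Given a code, take its point-mass priors and
$t=q_1q_2\Ind{y\text{ is decoded as }(v_1,v_2)}$. This is feasible at
$\kappa=1$, and its objective is the success probability.

By \eqref{eq:unif}, $t=q_1q_2\,\PP_U\{E_1+E_2+E_{12}<\kappa\}$ is feasible, and
its objective is $1-F_s(z)$. If only the constraint of \eqref{eq:budgets} that
corresponds to $E_i$ is kept, the program splits into fractional knapsack
problems. The choice $t=q_1q_2\,\PP_U\{E_i<\kappa\}$ fills them in order of
decreasing $w$ and, by \eqref{eq:unif}, exhausts each budget. It is therefore
optimal for them, so $\Phi\le\PP\{E_i<\kappa\}$ for each $i$.
\end{IEEEproof}

\begin{remark}[The gain can be unbounded]
Take independent uniform messages with $M$ values each, and input alphabets of
size $M^2$. The output is $(1,X_1)$ or $(2,X_2)$, each with probability $1/2$.
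Under uniform priors $E_{12}<1$ almost surely, and $E_i<1$ whenever $X_i$ is the
input shown. Hence Proposition~\ref{prop:ef} cannot rule out success
probability $1/2$. The last two constraints in \eqref{eq:budgets} bound the
contribution of each kind of output by $1/(2M)$. So $B(0)\le1/M$, which is the
true optimum.
\end{remark}

\subsection{Achievability via mutual covering}

The success probability of MAP decoding is
$\sum_y\max_{a\in\cC_1\times\cC_2}w(a,y)$. To bound it from below, we need the
probability that $\cC_1\times\cC_2$ meets a given set of pairs.

\begin{lemma}[Mutual covering]\label{lem:cover}
Let $T:\cA_1\times\cA_2\to[0,1]$ satisfy $\sum_{a_1}q_1T\le\kappa$ for every
$a_2$ and $\sum_{a_2}q_2T\le\kappa$ for every $a_1$. Put $m=\sum_aq_1q_2T$. Then
\[
\PP\{T=0\text{ on }\cC_1\times\cC_2\}\le
\bigl(1-(1-e^{-\kappa})^2\bigr)^{m/\kappa^2}.
\]
\end{lemma}

\begin{IEEEproof}[Proof sketch]
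Poissonize both codebooks and condition on the first. The probability that the
second misses is a product over its points. The degree bound allows
Proposition~\ref{prop:finner} to be applied to this product. The full proof is in
Appendix~\ref{app:spec}.
\end{IEEEproof}

\begin{theorem}[Optimal one-shot sandwich]\label{thm:main}
For $z\ge0$ and $\kappa=e^{-z}$ let
\[
\rho(z)\triangleq\frac1\kappa
\Bigl[1-\bigl(1-(1-e^{-\kappa})^2\bigr)^{1/\kappa}\Bigr].
\]
Then $\rho(0)=(1-1/e)^2$ and $\rho(z)\ge1-\frac32e^{-z}$. For every source pair
and every channel,
\begin{equation}\label{eq:main}
\rho(z)\,B(z)\ \le\ P_c^\star\ \le\ B(0).
\end{equation}
If $e^z$ is an integer, in particular if $z=0$, no larger constant can replace
$\rho(z)$, even for independent uniform messages.
\end{theorem}

\begin{IEEEproof}[Proof sketch]
Apply Lemma~\ref{lem:cover} to $t/(q_1q_2)$, restricted to each superlevel set of
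$w(\cdot,y)$, and integrate over the level. Equality is approached by a channel
that outputs a random union of $e^z$ rectangles containing its input. The full
proof is in Appendix~\ref{app:spec}.
\end{IEEEproof}

Theorem~\ref{thm:main} reads the spectrum at one point, so for a given prior it
need not dominate the direct bound of Proposition~\ref{prop:ef}. The same
Poissonization gives a bound that does, also proved in Appendix~\ref{app:spec}.

\begin{proposition}[Exponential kernel]\label{prop:kernel}
For all priors, $1-P_c^\star\le\E\bigl[1-e^{-(E_1+E_2+E_{12})}\bigr]$.
\end{proposition}

\subsection{Relation to known bounds}

For one user, Barman and Fawzi~\cite{bf} showed that Matthews'
LP~\cite{matthews} is tight within the optimal factor $1-1/e$.
Theorem~\ref{thm:main} is a two-user counterpart that allows correlated sources.
Converses that use the three error events jointly go back to Han~\cite{han}.
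Constraints of the form \eqref{eq:budgets} occur in the LPs of Jose and
Kulkarni~\cite{jk} and of Fawzi and Ferm\'e~\cite{ff}, where the inputs may be
correlated. The latter also round independent non-signaling strategies, for the
average of the two users' individual success probabilities.

The Jensen argument of Yassaee, Aref, and Gohari~\cite{yag}, applied to
$t/(q_1q_2)$, would give $1/4$ in place of $(1-1/e)^2\approx0.3996$. Liu,
Yassaee, and Verd\'u~\cite{lyv} prove mutual covering bounds by concentration
of measure. Lemma~\ref{lem:cover} is a weighted form of Kahn's
theorem~\cite{kahn} that, among regular bipartite graphs, unions of complete
bipartite graphs have the most independent sets. Its proof follows the approach
of Lubetzky and Zhao~\cite{lz} through Finner's inequality.

\section{Extension: Prior Optimization by Linear Programming}\label{sec:lp}

The only nonlinear term in the program for $B(z)$ is the product in
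\eqref{eq:cap}. We apply the Sherali--Adams construction~\cite{sa} to the two
priors. The reverse channel is kept linear.

\subsection{The lifted programs}

Regard the entries of $q_1,q_2,t$ as indeterminates. Let $\cM_r$ be the set of
monomials in the priors that have degree at most $r$ in each of $q_1$ and $q_2$.
Let $\cH_r$ be the span of $\cM_{r+1}$ and of the products $t(a,y)h$ with
$h\in\cM_r$.

\begin{definition}[Level $r$]\label{def:lift}
For $r\ge0$, $L_r(z)$ is the maximum of $\pE\sum_{a,y}wt$ over linear
functionals $\pE$ on $\cH_r$ such that:
\begin{enumerate}
\item[(L1)] $\pE1=1$, and $\pE h\ge0$ for $h\in\cM_{r+1}$;
\item[(L2)] $\pE\bigl[g\,(\sum_xq_i(v,x)-1)\bigr]=0$ for all $i,v$ and every
monomial $g$ for which the product lies in $\cH_r$;
\item[(L3)] each inequality in \eqref{eq:P}, multiplied by any $h\in\cM_r$, holds
under $\pE$.
\end{enumerate}
\end{definition}

This is an LP of size $(|\cA_1||\cA_2|)^{O(r+1)}|\cY|$. Multipliers
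$1-q_i(v,x)$ add nothing, since by (L2) they act as sums of other entries. In
particular, level $0$ implies the McCormick inequalities.

\subsection{The slack}

Put
\[
N\triangleq\min\{|\cX_1|,|\cX_2|\},\qquad
\chi\triangleq\sum_{v_1,v_2}\frac{P(v_1,v_2)^2}{P_1(v_1)P_2(v_2)}.
\]
Then $1\le\chi\le\min_i|\cV_i|$, with $\chi=1$ exactly for independent sources.

\begin{theorem}[Relaxation slack]\label{thm:slack}
For every source pair and channel, and all $r\ge0$ and $z\ge0$,
\[
0\le L_r(z)-B(z)\le\Delta_r\triangleq\sqrt{\frac{\chi\log N}{2(r+1)}}.
\]
\end{theorem}

\begin{IEEEproof}[Proof sketch]
A level-$r$ solution defines a joint law for $r+1$ codewords of one user and one
codeword of the other. By the chain rule, conditioning on some of the former
makes the users nearly independent. Replacing their joint prior by the product
of its marginals preserves \eqref{eq:budgets} and costs one total variation
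distance. The full proof is in Appendix~\ref{app:lp}.
\end{IEEEproof}

Theorems~\ref{thm:main} and~\ref{thm:slack} together give a sandwich with no
nonconvex optimization in it.

\begin{corollary}[Linear-programming sandwich]\label{cor:lp}
For all $r\ge0$ and $z\ge0$,
\[
\rho(z)\bigl(L_r(z)-\Delta_r\bigr)\le P_c^\star\le L_r(0).
\]
\end{corollary}

\begin{remark}[Code design]
Let the sources be independent and take $r=\lceil\varepsilon^{-2}\log N\rceil$.
The priors in the proof of Theorem~\ref{thm:slack} can be found by enumeration.
For fixed $\varepsilon$ we can thus sample, in quasi-polynomial time, a code
with expected success probability at least $(1-1/e)^2P_c^\star-\varepsilon$. The
time is polynomial if one input alphabet is bounded.
\end{remark}

\subsection{Tightness}

For independent uniform messages with $M_1$ and $M_2$ values, the programs have
a probabilistic form. For a law $p$ on $\cX_1\times\cX_2$ with marginals
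$p_1,p_2$, let $\phi(p)$ be the maximum of $\sum_{x,y}W(y\mid x)\tau(x,y)$ subject
to
\begin{equation}\label{eq:red}
0\le\tau\le p,\quad M_1M_2\sum_x\tau\le1,\quad
M_1\sum_{x_1}\tau\le p_2,\quad M_2\sum_{x_2}\tau\le p_1 .
\end{equation}
An \emph{$r$-array} is a random vector $(X_1^0,\dots,X_1^r;X_2^0,\dots,X_2^r)$
whose law is invariant under separate permutations of its two halves. Write $S$
for the entries with nonzero superscript, and $p^S$ for the conditional law of
$X^0=(X_1^0,X_2^0)$ given $S$.

\begin{lemma}[Array form]\label{lem:array}
For independent uniform messages, $B(0)=\max_{p_1,p_2}\phi(p_1\times p_2)$, and
$L_r(0)$ is the maximum of $\E\,\phi(p^S)$ over $r$-arrays.
\end{lemma}

\begin{theorem}[Lower bounds on the slack]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] For every sufficiently large $N$ and every $0\le r\le N^{1/10}$, there
is an instance with independent uniform messages and $|\cX_1|=|\cX_2|=N$ for
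which
\[
L_r(0)-B(0)\ge\frac1{16}\min\Bigl\{1,\sqrt{\frac{\log N}{r+1}}\Bigr\}.
\]
\item[(ii)] There is $c>0$ such that, for every sufficiently large $k$, some
instance with $\chi\le2k$ and $N\le k/c$ has $B(0)\le0.99$ and $L_r(0)=1$ for all
$r\le ck$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof sketch]
In (i), the channel passes an input pair only if it is an edge of a random
graph. The array is a planted, slightly dense rectangle, too small to carry a
code. In (ii), the source is built from a random system of parity equations,
and a good prior would nearly satisfy the system. Appendix~\ref{app:lp} has the
full proofs of the lemma and the theorem.
\end{IEEEproof}

On the instances of (ii), Theorem~\ref{thm:slack} makes the slack small once
$r\gg k\log k$, so the necessary level is determined up to a logarithm. The
lower bounds concern the hierarchy of Definition~\ref{def:lift}. We make no claim
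about semidefinite lifts or about products of reverse-channel entries.

Rounding by conditioning is due to Barak, Raghavendra, and Steurer~\cite{brs}
and to Raghavendra and Tan~\cite{rt}. It was applied to games with independent
questions by Brand\~ao and Harrow~\cite{bh}, to constraint problems of given
density by Manurangsi and Raghavendra~\cite{mr}, and to constrained bilinear
programs by Berta \emph{et al.}~\cite{bbfs}. It is also close to the wringing
argument of Dueck~\cite{dueck}. What makes it apply here, with no dependence on
$|\cY|$, is that \eqref{eq:budgets} involves the priors only through their
marginals. The construction in (ii) adapts an idea of Feige~\cite{feige}.

\section{Extension: Memoryless Channels}\label{sec:dmc}

Consider $n$ uses of $W$ and independent uniform messages with
$M_i=\lceil e^{nR_i}\rceil$. The array form is an LP invariant under permutations
of the $n$ coordinates. As in~\cite{matthews,ff}, its variables can therefore be
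indexed by joint types, and for fixed $r$ its size is polynomial in $n$.
Theorem~\ref{thm:slack} is informative only when $r$ is at least of order $n$. At
a fixed level we measure the slack in rate.

Let $C$ be the sum capacity, the maximum of $I(X_1X_2;Y)$ over product inputs.
Let $C_r$ be the supremum of $R_1+R_2$ over rate pairs for which $L_r(0)\to1$ as
$n\to\infty$.

\begin{theorem}[Sum-rate slack]\label{thm:dmc}
For every finite MAC there is $c_1<\infty$ such that $C_r\le C+c_1/(r+1)$ for all
$r$. Suppose that some product input attaining $C$ has full support and does not
maximize $I(X_1X_2;Y)$ over joint inputs. Then there is $c_2>0$ such that
$C_r\ge C+c_2/(r+1)$ for all $r$.
\end{theorem}

\begin{IEEEproof}[Proof sketch]
Half of an array estimates each user's composition to within $O(r^{-1/2})$, so
the remaining covariance between the users is $O(1/r)$. Conversely, a common
perturbation of both priors, of size a small multiple of $r^{-1/2}$, is barely
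revealed by $r$ samples. The full proof is in Appendix~\ref{app:dmc}.
\end{IEEEproof}

The binary adder channel meets the hypothesis, so no fixed level gives its
capacity. Fawzi and Ferm\'e~\cite{ff} showed that non-signaling assistance
raises the sum capacity of this channel. Theorem~\ref{thm:dmc} shows that an
excess persists at every level of our hierarchy, and gives its order.

\section{Conclusion}

With matched decoding, the two-user MAC is governed by one spectrum, up to the
optimal factor $(1-1/e)^2$ in success probability. Independence of the sources
restores convexity up to any additive $\varepsilon$, at level
$O(\varepsilon^{-2}\log N)$. Dependence multiplies the sufficient level by
$\chi$, and this cannot be avoided in general, up to a logarithm. We do not know
whether the optimal factor for $K>2$ users is $(1-1/e)^K$. Our proof of
Lemma~\ref{lem:cover} does not extend to hypergraphs.

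\appendices

\section{Covering and Achievability Proofs}\label{app:spec}

Let $\Pi_1,\Pi_2$ be independent Poisson processes on $\cA_1,\cA_2$ with
intensities $q_1,q_2$. For $G\subseteq\cA_i$,
\[
\PP\{\cC_i\cap G=\emptyset\}
=\prod_v\Bigl(1-\sum_{x:(v,x)\in G}q_i(v,x)\Bigr)
\le e^{-q_i(G)}=\PP\{\Pi_i\cap G=\emptyset\}.
\]
Apply this to each user in turn, conditionally on the other. For every
$H\subseteq\cA_1\times\cA_2$ we get
\begin{equation}\label{eq:pois}
\PP\{(\cC_1\times\cC_2)\cap H=\emptyset\}\le
\PP\{(\Pi_1\times\Pi_2)\cap H=\emptyset\}.
\end{equation}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cover}]
\emph{Step 1 (reduction to a graph).} By \eqref{eq:pois} we may use
$\Pi_1,\Pi_2$. Split each $a_i$ into $n$ copies $(a_i,u_i)$, $0\le u_i<n$, of
weight $\omega=q_i(a_i)/n$, and assign each Poisson point to a uniformly random
copy. Copies are then occupied independently, each with probability
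$1-e^{-\omega}$. Join $(a_1,u_1)$ to $(a_2,u_2)$ if
$(u_1+u_2)\bmod n<\lfloor nT(a)\rfloor$.

Let $\beta$ range over the copies of user 2, and let $d_\beta$ be the total weight
of the neighbors of $\beta$. Every neighborhood, on either side, has weight at
most $\kappa$. Also $m_n\triangleq\sum_\beta\omega_\beta d_\beta\to m$ as
$n\to\infty$. If $T=0$ on $\Pi_1\times\Pi_2$, no edge has both ends occupied.

\emph{Step 2 (Finner's inequality).} Let $I_\beta$ indicate that some neighbor of
$\beta$ is occupied. Conditioning on user 1, the probability that no edge has
both ends occupied equals
\[
\E\prod_\beta\bigl(e^{-\kappa I_\beta}\bigr)^{\omega_\beta/\kappa}
\le\prod_\beta\bigl(\E e^{-\kappa I_\beta}\bigr)^{\omega_\beta/\kappa}.
\]
Proposition~\ref{prop:finner} applies because the exponents
$\omega_\beta/\kappa$ sum to at most one over the neighbors of each copy of
user 1.

\emph{Step 3 (log-convexity).} We have $\E e^{-\kappa I_\beta}=g(d_\beta)$, where
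$g(d)=e^{-\kappa}+(1-e^{-\kappa})e^{-d}$. This function is log-convex and
$g(0)=1$, so $g(d)\le g(\kappa)^{d/\kappa}$ on $[0,\kappa]$. The product is thus
at most $g(\kappa)^{m_n/\kappa^2}$. Since $g(\kappa)=1-(1-e^{-\kappa})^2$, letting
$n\to\infty$ finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:conv}. Write
$g=1-(1-e^{-\kappa})^2$.

\emph{Lower bound.} Let $(q_1,q_2,t)$ attain $B(z)$. Put $T=t/(q_1q_2)$, with
$0/0=0$. For each $y$ and $s\ge0$, the function
$T(\cdot,y)\Ind{w(\cdot,y)>s}$ meets the hypotheses of Lemma~\ref{lem:cover}. Its
mass is $m_{y,s}=\sum_at(a,y)\Ind{w(a,y)>s}\le\kappa$. By concavity in the mass,
\[
\PP\Bigl\{\max_{a\in\cC_1\times\cC_2}w(a,y)>s\Bigr\}
\ge1-g^{m_{y,s}/\kappa^2}\ge\rho(z)\,m_{y,s}.
\]
Integrate over $s$ and sum over $y$. The left side becomes the mean success
probability of the random code under MAP decoding, and the right side becomes
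$\rho(z)B(z)$.

\emph{Estimate of $\rho$.} From $(1-e^{-\kappa})^2\ge\kappa^2(1-\kappa)$ we get
$g^{1/\kappa}\le e^{-\kappa(1-\kappa)}$. Then $1-e^{-u}\ge u-u^2/2$ gives
$\rho(z)\ge1-3\kappa/2$.

\emph{Optimality.} Let $j=e^z$ be an integer. Take uniform messages with $M$
values each and input alphabets of size $jM^2$. An output $y$ is a list of $j$
disjoint $M$-subsets $G_1,\dots,G_j$ of $\cX_1$ and $j$ disjoint $M$-subsets
$H_1,\dots,H_j$ of $\cX_2$. Put $R_y=\bigcup_lG_l\times H_l$. The channel picks $y$
uniformly subject to $x\in R_y$. By symmetry,
$W(y\mid x)=jM^2\Ind{x\in R_y}/|\cY|$.

With uniform priors, $t=q_1q_2\Ind{x\in R_y}$ satisfies \eqref{eq:P} at
$\kappa=1/j$, so $B(z)=1$. A code with codeword sets $D_1,D_2$ has MAP success
probability $j\,\PP\{R_Y\cap(D_1\times D_2)\ne\emptyset\}$, where $Y$ is uniform.
This depends only on $|D_1|,|D_2|$ and is largest when both equal $M$. As
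$M\to\infty$, the $2j$ counts $|D_1\cap G_l|$ and $|D_2\cap H_l|$ then converge to
independent Poisson variables of mean $1/j$. Hence
$P_c^\star\to j(1-g^j)=\rho(z)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:kernel}]
Applying \eqref{eq:pois} to superlevel sets gives
$P_c^\star\ge\sum_y\E\max_{\Pi_1\times\Pi_2}w(\cdot,y)$, where an empty maximum is
zero. Give each Poisson point an independent uniform mark in $[0,1)$. The dither
of a pair is the sum of its marks modulo one, and ties go to the smaller dither.
By the Mecke formula~\cite{lp}, the sum equals $\sum_{a,y}q_1q_2w\,\pi(a,y)$.
Here $\pi(a,y)$ is the probability that two added marked points at $a_1,a_2$ form
the winning pair.

Condition on their marks, which give a uniform dither $U$. The points of
$\Pi_1$ that would win when paired with the added point of user 2 have total
intensity $E_1$. There are none with probability $e^{-E_1}$, and on that event
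$\Pi_1$ is Poisson with a smaller intensity. Given $\Pi_1$, the process $\Pi_2$
must avoid a set of intensity at most $E_2+Z$, where $Z$ accounts for pairs with
a point of $\Pi_1$ and has conditional mean at most $E_{12}$. Jensen's
inequality gives $\pi(a,y)\ge\E_Ue^{-(E_1+E_2+E_{12})}$.
\end{IEEEproof}

\section{Linear-Programming Proofs}\label{app:lp}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:slack}]
Evaluation at a feasible point of \eqref{eq:P} satisfies (L1)--(L3), so
$L_r(z)\ge B(z)$. For the other direction, assume $N=|\cX_2|$ and let $\pE$ be
optimal.

\emph{Step 1 (sampling).} Draw $V_1^1,\dots,V_1^{r+1}\sim P_1$ and $V_2\sim P_2$
independently. Given these, draw $(X_1^1,\dots,X_1^{r+1},X_2)$ with probabilities
\[
\pE\Bigl[q_2(V_2,x_2)\prod_{l=1}^{r+1}q_1(V_1^l,x_1^l)\Bigr].
\]
By (L1) and (L2) this is a probability law, and its marginals are obtained by
deleting factors. Let $S_j=(V_1^l,X_1^l)_{l\le j}$. The chain rule gives
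\[
\sum_{j=0}^rI\bigl(X_1^{j+1};X_2\mid S_j,V_1^{j+1},V_2\bigr)
\le I(S_{r+1};X_2\mid V_2)\le\log N .
\]
Fix a $j$ whose term is at most $\log N/(r+1)$.

\emph{Step 2 (conditioning).} For a value $s$ of $S_j$ with positive probability,
let $h_s\in\cM_r$ be the product of the corresponding entries of $q_1$. Put
\[
q^s=\frac{\pE[h_sq_1q_2]}{\pE h_s},\qquad
q_i^s=\frac{\pE[h_sq_i]}{\pE h_s},\qquad
t^s=\frac{\pE[h_st]}{\pE h_s}.
\]
The $q_i^s$ are priors, and they are the marginals of $q^s$. By (L3),
$0\le t^s\le q^s$, and $t^s$ satisfies \eqref{eq:budgets} with these priors. If
$\pE h_s=0$ then $\pE[h_st]=0$ by (L3). Hence (L2) gives
$\E\sum_{a,y}wt^{S_j}=L_r(z)$.

For $v=(v_1,v_2)$, let $\delta_s(v)$ be the total variation distance between the
input laws $q^s$ and $q_1^sq_2^s$ at $v$. Given $S_j=s$, the pair
$(V_1^{j+1},V_2)$ has law $P_1\times P_2$, and its inputs follow $q^s$. Pinsker's
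inequality yields
\begin{equation}\label{eq:pinsker}
\E\sum_vP_1(v_1)P_2(v_2)\,\delta_{S_j}(v)^2\le\frac{\log N}{2(r+1)}.
\end{equation}

\emph{Step 3 (rounding).} The function $\min\{t^s,q_1^sq_2^s\}$ satisfies all of
\eqref{eq:P} for the priors $q_i^s$. It lies below $t^s$ by at most
$(q^s-q_1^sq_2^s)_+$. Summing $W$ over $y$,
\[
\sum_{a,y}wt^s\le B(z)+\sum_vP(v)\delta_s(v).
\]
Average over $s$. By Cauchy--Schwarz and \eqref{eq:pinsker}, the last term has
mean at most $\Delta_r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:array}]
Let $\bar q_i(x_i)$ and $\bar t(x,y)$ be the averages of $q_i$ and $t$ over the
messages. Averaging \eqref{eq:P} at $\kappa=1$ gives \eqref{eq:red} for
$p=\bar q_1\times\bar q_2$ and $\tau=\bar t$, with the same objective. Conversely,
a solution of \eqref{eq:red} with product $p$ is a solution of \eqref{eq:P} that
does not depend on the messages. This proves the first claim.

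Given $\pE$, define an array by the probabilities
$\pE\prod_{l=0}^r\bar q_1(x_1^l)\bar q_2(x_2^l)$. Let $h_s$ be the same product
over $l\ge1$. By (L3), $\tau^s=\pE[h_s\bar t\,]/\pE h_s$ is feasible for
$\phi(p^s)$, and by (L2) its mean objective is that of $\pE$.

Given an array, choose optimizers $\tau^s$ that depend only on the two multisets
in $s$. Ignore the message labels in a monomial, so that it lists some input
letters for each user. For $h\in\cM_{r+1}$, let $\pE h$ be the probability that
fixed distinct positions of the array hold these letters. For $h\in\cM_r$, take
those positions inside $S$, and let $\pE[t(a,y)h]$ be the expectation of
$\tau^S(x,y)$ times the indicator of the same event. Exchangeability makes both
definitions independent of the positions. Conditions (L1) and (L2) hold by
marginalization, and (L3) follows by integrating \eqref{eq:red} over the event.
\end{IEEEproof}

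\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}(i)]
Take $M_1=M_2=M=\lfloor\sqrt N\rfloor$ and
$\eta=\frac18\min\{1,\sqrt{\log N/(r+1)}\}$. For large $N$,
$\eta\ge N^{-1/20}/8$. Choose $X_1^0,\dots,X_1^r$ uniformly without replacement
from $\cX_1$, and independently do the same for user 2. Form
$G\subseteq\cX_1\times\cX_2$ by including pairs independently, with probability
$\frac12+\eta$ inside the chosen rectangle and $\frac12$ outside. The channel
outputs $x$ if $x\in G$ and an erasure otherwise.

\emph{Step 1 (product priors).} In $\phi(p_1\times p_2)$ the erasure contributes
at most $M^{-2}$. For $x\in G$, the four upper bounds in \eqref{eq:red} give
\[
\tau(x,x)\le\min\{p_1(x_1),1/M\}\,\min\{p_2(x_2),1/M\}.
\]
The sum over $G$ is bilinear in the two truncated vectors, with nonnegative
coefficients. It is therefore at most the largest density of $G$ in an
$M\times M$ rectangle. There are at most $N^{2M}$ such rectangles, and $G$ can be
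coupled to differ from an unbiased random graph in at most $(r+1)^2$ pairs. The
sub-Gaussian maximal inequality gives
\[
\E B(0)\le\frac12+\sqrt{\frac{\log N}M}+\frac{(r+1)^2+1}{M^2}=\frac12+o(\eta).
\]

\emph{Step 2 (the posterior is spread).} Given $G$, the chosen letters form an
$r$-array. Let $p$ be the law of $X^0$ given $(S,G)$. Given $S$, take as reference
the graph law in which only the $r\times r$ block of $S$ is biased. The likelihood
ratio $\ell(x)$ for $X^0=x$ is a product of $2r+1$ factors $1\pm2\eta$. If $Z$ is
its average over the $(N-r)^2$ possible $x$, then
$p(x)=\ell(x)/((N-r)^2Z)$. Under the actual law,
\[
\E[1/Z]=1,\qquad\E\,\ell(X^0)=(1+4\eta^2)^{2r+1}\le N^{1/8}.
\]
Cauchy--Schwarz gives $\E\sqrt{\ell(X^0)/Z}\le N^{1/16}$. By Markov's inequality,
$p(X^0)\le2N^{-7/4}$ except with probability $N^{-1/16}$. Each marginal satisfies
$p_i(X_i^0)\ge N^{-9/8}$ except with probability $N^{-1/8}$.

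\emph{Step 3 (a feasible test).} Put $\tau(x,x)=p(x)$ for those $x\in G$ that meet
these three bounds, and $\tau=0$ elsewhere. For large $N$, each nonzero entry
satisfies $M^2\tau\le1$ and $M\tau\le2N^{-5/4}\le p_i(x_i)$, so \eqref{eq:red}
holds. By Lemma~\ref{lem:array},
\[
\E L_r(0)\ge\frac12+\eta-N^{-1/16}-2N^{-1/8}=\frac12+\eta-o(\eta).
\]
The error terms are uniform in $r\le N^{1/10}$. Hence some $G$ has
$L_r(0)-B(0)\ge\eta/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}(ii)]
Take $J=Dk$ independent parity equations in $k$ binary variables. Each has three
distinct uniformly chosen variables and a uniform right side, and $D$ is a large
fixed integer. We use the theorem of Grigoriev and
Schoenebeck~\cite{grig,schoen} in the following form. There is $c'>0$ such that,
with probability tending to one, every set of at most $c'k$ variables carries a
law on its assignments, these laws are consistent under marginalization, and each
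is supported on assignments that satisfy all equations inside its set.

\emph{Step 1 (the instance).} A symbol $v_1$ is an equation together with one of
its four satisfying assignments. A symbol $v_2$ is a literal, that is, a variable
together with a value. Let $P$ be uniform on the $12J$ pairs in which $v_2$ is one
of the three literals of $v_1$, and discard unused literals. Then $\chi\le2k$.

The inputs are $x_i=(b_i,u_i)\in\{0,1\}\times\mathbb Z_{6J}$, so $N=12J$. If the
label pair $b=(b_1,b_2)$ is $(1,0)$, the output is an erasure. Otherwise it is
$(b,\,u_1+u_2\bmod K_b)$, where $K_{11}=K_{01}=3J$ and $K_{00}=6J$.

\emph{Step 2 (the lifted value).} For an assignment $\sigma$, let $q_i(v_i,\cdot)$
make $u_i$ uniform and set $b_i=1$ exactly when $v_i$ agrees with $\sigma$. Let
$t=q_1q_2W\Ind{P(v)>0}$. Each monomial of $\cH_r$ is now a function of at most
$4(r+1)$ variables. If $4(r+1)\le c'k$, define $\pE$ by the local laws.

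Conditions (L1), (L2), and the lifts of \eqref{eq:cap} are immediate, and the
objective is $1$. An equation satisfied by $\sigma$ contributes exactly $3,3,6,0$
source pairs with labels $11,01,00,10$. Each pair with label $b$ contributes
$1/K_b$ to $\sum_at(a,y)$ for an output $y$ with that label. Summing over the
equations gives $\pE[h\sum_at]=\pE h$ for unerased $y$, and $0$ for the erasure.
A source symbol has at most $2J$ partners and $K_b\ge3J$, which gives the other
two constraints. So $L_r(0)=1$.

\emph{Step 3 (the bilinear value).} For a function $f$ from the $2k$ literals to
$[0,1]$, let $\bar f$ be its unweighted mean. If $D$ is large enough, then with
probability tending to one, every $f$ satisfies
\begin{equation}\label{eq:quasi}
|\E f(V_2)-\bar f|\le0.01,\qquad
\E\prod_{l\in V_1}f(l)\le\bar f^{\,3}+0.01 .
\end{equation}
Indeed, both source expectations are averages of $J$ independent terms in
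$[0,1]$, with means $\bar f$ and $\bar f^{\,3}+O(1/k)$. Their deviations from
these means are multi-affine in $f$. Hoeffding's inequality and a union bound over
the $4^k$ binary functions therefore suffice.

Fix priors. Let $f_i(v_i)$ be the probability of label $1$, with $f_2=0$ on unused
literals, and let $\pi$ be the law of $b$. Let $\delta$ be its total variation
distance from the law $(\frac14,\frac14,\frac12,0)$ on $11,01,00,10$. Outputs with
label $b\ne10$ contribute at most $\min\{\pi_b,K_b/(12J)\}$ to the objective, and
the erasure at most $1/(12J)$. Thus $\Phi(q_1,q_2;0)\le1-\delta+1/(12J)$.

We have $\E f_1(V_1)\ge\frac14-\delta$, $\E f_2(V_2)\le\frac12+\delta$, and
$\pi_{10}\le\delta$. Also
\[
f_1(v_1)\le\prod_{l\in v_1}f_2(l)+\sum_{l\in v_1}f_1(v_1)\bigl(1-f_2(l)\bigr),
\]
and the last sum has mean $3\pi_{10}$. With \eqref{eq:quasi} this gives
$\frac14-4\delta\le(0.51+\delta)^3+0.01$, which forces $\delta>0.02$. Hence
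$B(0)\le0.99$ for large $k$.
\end{IEEEproof}

\section{Memoryless-Channel Proofs}\label{app:dmc}

For an array, let $Y$ be the channel output with input $X^0$. Write $I(p)$ for the
mutual information across $W$ under the input law $p$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dmc}, upper bound]
\emph{Step 1 (one letter).} Suppose $L_r(0)\ge1-\varepsilon$ at blocklength $n$,
and take the array and tests of Lemma~\ref{lem:array}. The test $\tau^S/p^S$
accepts with probability at least $1-\varepsilon$. If $Y$ is made conditionally
independent of $X^0$ given $S$, it accepts with probability at most
$1/(M_1M_2)$. Data processing gives
\[
(1-\varepsilon)\log(M_1M_2)-\log2\le I(X^0;Y\mid S)
\le\sum_{l=1}^nI\bigl(X^0_{(l)};Y_{(l)}\mid S_{(l)}\bigr),
\]
where $(l)$ selects the $l$th coordinate of every word. Each coordinate is an
$r$-array. So it suffices to show that $I(X^0;Y\mid S)\le C+O(1/r)$ for
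single-letter arrays with $r\ge1$. The case $r=0$ is covered by
$c_1\ge\log|\cY|$.

\emph{Step 2 (covariances).} Put $j=\lfloor(r+1)/2\rfloor$, and let $S'$ consist of
positions $1,\dots,j$ of both users. Let $p$ be the law of $X^0$ given $S'$. By
concavity, $I(X^0;Y\mid S)\le\E I(p)$. Let $\hat\theta_i$ be the empirical law of
user $i$ in $S'$, and $\theta_i$ the empirical law of $j$ other positions. By
exchangeability, $p=\E[\theta_1\times\theta_2\mid S']$.

Let $Q$ be the output law under $p_1\times p_2$, and
$D_x=D(W(\cdot\mid x)\|Q)$. Omitting letters of zero probability,
\[
I(p)\le\sum_xp(x)D_x\le
C+\sum_x\operatorname{Cov}\bigl(\theta_1(x_1),\theta_2(x_2)\mid S'\bigr)D_x .
\]
Since $Q\ge p_1(x_1)p_2(x_2)W(\cdot\mid x)$, we have
$0\le D_x\le\log\frac e{p_1(x_1)}\log\frac e{p_2(x_2)}$. By Cauchy--Schwarz, it
remains to prove that, for each user and letter (indices suppressed),
\begin{equation}\label{eq:var}
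\nu\triangleq\E\bigl[\operatorname{Var}(\theta\mid S')\log^2(e/p)\bigr]=O(1/j),
\qquad p=\E[\theta\mid S'].
\end{equation}

\emph{Step 3 (proof of \eqref{eq:var}).} Let $\theta'$ be a conditionally
independent copy of $\theta$. Use
$(\theta-\theta')^2\le2(\theta+\theta')(\sqrt\theta-\sqrt{\theta'})^2$ and
$\E[(\theta+\theta')^2\mid S']\le4p$. Cauchy--Schwarz and the triangle inequality
in $L^4$ give
\[
\nu^2\le4\sup_{0<u\le1}u\log^4(e/u)\cdot
16\,\E\bigl(\sqrt\theta-\sqrt{\hat\theta}\,\bigr)^4 .
\]
Suppose the letter occurs $h>0$ times in the $2j$ positions. Then
$j(\theta-\hat\theta)$ is a sum of $h$ signs drawn without replacement from a
balanced urn. Its fourth moment is at most $3h^2$, by comparison with sampling
with replacement~\cite[Thm.~4]{hoeff}. Since
$(\sqrt\theta-\sqrt{\hat\theta})^4\le(\theta-\hat\theta)^4/(\theta+\hat\theta)^2$
and $\theta+\hat\theta=h/j$, the last expectation is at most $3/j^2$.
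\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dmc}, lower bound]
\emph{Step 1 (rates supported by an array).} For a single-letter array put
$I_{12}=I(X^0;Y\mid S)$, $I_1=I(X_1^0;Y\mid X_2^0,S)$, and
$I_2=I(X_2^0;Y\mid X_1^0,S)$. Repeat the array independently over $n$ coordinates.
Let $\tau^S$ be $p^S$ times the indicator that $W^n>0$ and
\[
W^n\ge\max\bigl\{M_1M_2P_{Y|S},\ M_1P_{Y|X_2^0S},\ M_2P_{Y|X_1^0S}\bigr\}.
\]
Markov's inequality gives \eqref{eq:red}. By the law of large numbers, the mean
objective tends to one if $R_i<I_i$ and $R_1+R_2<I_{12}$. The chain rule gives
$I_1+I_2\ge I_{12}-I(X_1^0;X_2^0\mid S)$. So, if $I_1,I_2>0$,
\begin{equation}\label{eq:rate}
C_r\ge I_{12}-I(X_1^0;X_2^0\mid S).
\end{equation}

\emph{Step 2 (a profitable direction).} Let $p^*=p_1^*\times p_2^*$ be the input
in the hypothesis, and $D_x=D(W(\cdot\mid x)\|p^*W)$. The function $I$ is smooth
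near $p^*$, with gradient $D$ along the simplex. Optimality in each factor gives
\[
\sum_{x_2}p_2^*(x_2)D_x=C\ \text{ for all }x_1,\qquad
\sum_{x_1}p_1^*(x_1)D_x=C\ \text{ for all }x_2 .
\]
Since $I$ is concave and $p^*$ is not jointly optimal, some $x^\circ$ has
$\alpha\triangleq D_{x^\circ}-C>0$. Let $u_i$ be the point mass at $x_i^\circ$
minus $p_i^*$. The derivative of $I$ at $p^*$ is $\alpha$ along $u_1\times u_2$,
and zero along $u_1\times p_2^*$ and $p_1^*\times u_2$.

\emph{Step 3 (the array).} Draw a uniform sign $\xi$. Given $\xi$, draw all
entries independently, those of user $i$ from $p_i^*+\eta\xi u_i$, where $\eta>0$
is small. With $\hat\xi=\E[\xi\mid S]$,
\[
p^S=p^*+\eta\hat\xi\,(u_1\times p_2^*+p_1^*\times u_2)+\eta^2\,u_1\times u_2 .
\]
All constants below are independent of $r$. Pinsker's inequality gives
$\E\hat\xi^2\le2I(\xi;S)=O(r\eta^2)$. Taylor's theorem then gives
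$I_{12}\ge C+\alpha\eta^2-O((r+1)\eta^4)$. The law $p^S$ differs from the product
of its marginals by $\eta^2(1-\hat\xi^2)u_1\times u_2$, so
$I(X_1^0;X_2^0\mid S)=O(\eta^4)$.

The channel depends on both inputs, for otherwise $p^*$ would be jointly optimal.
As $p^S$ has full support, $I_1,I_2>0$. Taking $\eta^2=c/(r+1)$ with $c$ small in
\eqref{eq:rate} proves the claim.
\end{IEEEproof}

\end{document}
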